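\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,parskip}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ths}{\theta^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\poly}{\mathsf{poly}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Corruption-Robust Contextual Search in Polynomial Time\\
Against Fallible Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual search in $d$ dimensions with adversarial contexts and $C$
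corrupted answers. Paes Leme, Podimata and Schneider obtained the optimal $\eps$-ball
regret $O(C+d\log(1/\eps))$ in time exponential in $d$, and asked for a polynomial-time
algorithm. We obtain this regret with $O(d^2)$ arithmetic operations per round against
every adversary whose attempts to corrupt fail with some constant probability, however
small. If the failure probability is $\alpha$, the expected regret is
$O((C+d\log(1/\eps))/\alpha)$. The same method gives regret $O((C+d\log T)/\alpha)$ for
contextual pricing. When each answer is correct with probability bounded above $1/2$, a
second polynomial-time algorithm has optimal regret with no dependence on $C$.

We also show that general cutting-plane problems behave differently. A separation oracle
that errs with any fixed positive probability can force $(1/\eps)^{\Omega(d)}$ queries,
and the error probability that can be tolerated is $\Theta(1/d)$.

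Our main algorithm maintains a Gaussian density that is allowed to widen. In expectation,
the occasional truthful answer then cancels the false confidence created by the lies.
\end{abstract}

\section{Introduction}

Contextual search is the multidimensional form of binary search that underlies
feature-based pricing. A vector $\ths$ is hidden in the unit ball of $\R^d$. In round $t$,
an adversary presents a context $u_t$, the learner announces a guess $y_t$ for
$\ip{u_t}{\ths}$, and the learner is told whether the guess was too high or too low. The
$\eps$-ball loss counts the guesses that are off by at least $\eps$. When all answers are
correct, loss $O(d\log(d/\eps))$ is achievable in polynomial time \citep{LPV18}.

Corrupted answers separate what is possible from what we know how to compute.
\citet{PPS22} showed that $C$ corruptions add only $O(C)$ to the loss. Their algorithm
maintains a piecewise constant density with about $T^d$ pieces, and they left open whether
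the guarantee can be achieved in polynomial time. The recent efficient algorithms for the
symmetric loss do not answer this question, since converting their guarantees to the
$\eps$-ball loss multiplies them by $1/\eps$.

We show that the computational difficulty disappears once the adversary is slightly
unreliable. Call the adversary \emph{$\alpha$-fallible} if each attempted corruption fails
with probability at least $\alpha$; the reader may think of $\alpha=1/100$. The adversary
still knows $\ths$, chooses all contexts, and decides whether to attack a round after
seeing the guess. It can, for example, falsify $99\%$ of the answers on any set of contexts
it likes. The learner cannot repeat a context and never learns which attacks failed. Our
results are as follows.

\begin{enumerate}
\item Against an $\alpha$-fallible adversary, we achieve expected $\eps$-ball regret
$O((C+d\log(1/\eps))/\alpha)$ with $O(d^2)$ operations per round
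(Theorem~\ref{thm:main}). For constant $\alpha$, this is the optimal bound of
\citet{PPS22}. The algorithm does not know $C$ or the horizon. If the assumption is
violated in some rounds, each lie told in those rounds costs an additional $O(d)$.

\item If each answer is correct with probability at least $(1+\delta)/2$, we achieve
regret $O(d\log(d/\eps)/\delta^2)$ in polynomial time, with probability $0.99$ over an
infinite horizon (Theorem~\ref{thm:massart}). Here a constant fraction of all answers may be
wrong. The bound is optimal for $\eps\le 1/(32d)$.
\end{enumerate}

The first result settles the question of \citet{PPS22} for fallible adversaries. For an
adversary that never fails, we do not obtain a constant cost per corruption.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
& \textbf{Corruptions} & \textbf{$\eps$-ball regret} & \textbf{Time per round}\\
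\hline\hline
\citet{CLP16} & none & $O(d^2\log(d/\eps))$ & $O(d^2)$\\
\citet{LPV18} & none & $O(d\log(d/\eps))$ & polynomial\\
\citet{PPS22} & arbitrary & $O(C+d\log(1/\eps))$ & $T^d\,\poly(d,T)$\\
\hline
Theorem~\ref{thm:main} & $\Omega(1)$-fallible & $O(C+d\log(1/\eps))$ & $O(d^2)$\\
Theorem~\ref{thm:massart} & probability $\le\frac{1-\delta}{2}$
 & $O(d\log(d/\eps)/\delta^2)$ & polynomial\\
\hline
\end{tabular}
\caption{Guarantees for contextual search with adversarial contexts.}
\end{table}

\subsection{Cutting Planes with a Fallible Oracle}

Contextual search is often solved by reduction to a cutting-plane problem, in which the
learner names a point and an oracle returns a halfspace that separates it from $\ths$. The
difference is that the oracle chooses its direction \emph{after} seeing the query. It is
natural to ask whether our results hold in this more general setting.

They do not, even with unlimited computation (Theorem~\ref{thm:cut}). Suppose each answer
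is invalid with probability at most $p$. If $p<1/(d+1)$, the number of queries needed is
logarithmic in $1/\eps$. If $p\ge 1/(\lceil d/2\rceil+1)$, it is polynomial in $1/\eps$. For
fixed $p>0$ and large $d$, it is $(1/\eps)^{\Theta(d)}$, as for exhaustive search. Thus a
bounded-error separation oracle cannot be amplified efficiently as a black box. Majority
voting fails because a query can have many different valid answers.

\subsection{Overview of Results and Techniques}

We follow \citet{PPS22} in maintaining a density over the candidates for $\ths$. For
efficiency, we would like this density to be log-concave. Log-concave densities have light
tails, however, so a false answer that narrows the density can do great damage to a distant
target.

In Section~\ref{sec:main}, we use a Gaussian and turn its light tails to our advantage. The
learner queries a random endpoint of a window around its estimate. It narrows the Gaussian
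slightly if the answer points into the window, and widens it if the answer points out.
Suppose the true value is $r$ half-widths from the center. Narrowing then loses an amount of
log-density proportional to $r^2$, but widening \emph{gains} an amount proportional to
$r^2$. A fallible adversary cannot prevent the second event from occurring with probability
$\alpha/2$. With a narrowing rate proportional to $\alpha$, the two terms cancel for every
$r$. What remains is a bounded cost for each lie.

In Section~\ref{sec:massart}, we use a log-concave density with exponential tails. Each
update consists of a linear tilt and a small absolute-value penalty. The penalty forces the
density to concentrate, and the bias of the answers towards the truth pays for it at $\ths$.

In Section~\ref{sec:cut}, we place the target on the moment curve. For every query, we find
about $d/2$ cuts that remove disjoint parts of the curve. A random one of these cuts is
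almost always valid, yet it is chosen without looking at the target.

\subsection{Related Work}

\paragraph{Contextual Search.}
\citet{KLPS23} introduced adversarial corruptions to contextual search. For corrupted
pricing, see \citet{GGPS25} and \citet{CS26}. \citet{LPS21} treat randomly flipped answers
for the symmetric loss by reweighting hypotheses. Efficient low-regret cutting-plane methods
now achieve $O(\sqrt d+C)$ \citep{GGLMPW26,Sak26}. The algorithm closest in form to our
first one is that of \citet{CFGLPR26}, who obtain symmetric loss $O(\sqrt d)$. They also
maintain a mean and a scale matrix and use a random sign in the query. Our contribution is
the asymmetric update and the cancellation that makes it robust.

\paragraph{Noisy Search and Quantization.}
Noisy binary search in one dimension is classical \citep{Hor63,BZ74}. The idea of enlarging
a window after an overflow and shrinking it otherwise comes from adaptive quantization
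\citep{Jay73,BL00}.

\paragraph{Learning with Semi-Random Noise.}
Fallibility is the Massart noise condition with a noise bound $1-\alpha$ that may exceed
$1/2$. For learning halfspaces from labeled examples, error proportional to the optimum is
hard under Learning with Errors, even when the noise bound is below $1/2$ \citep{DKMR22}.
Our learner avoids this obstacle because it chooses its thresholds. \citet{DPT21} give an
efficient algorithm for regression with Massart noise below $1/2$, using independent samples
and real-valued labels. The update in Section~\ref{sec:massart} is a LeakyReLU loss. Its use
for noisy halfspaces, and the idea of rescaling it, are due to \citet{Byl94},
\citet{DGT19} and \citet{CKMY20}.

\section{Model \& Preliminaries}

We write $\B(x,r)$ for the Euclidean ball with center $x$ and radius $r$, and we assume
$0<\eps\le1/2$. Running times count arithmetic operations on real numbers, including square
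roots.

\subsection{Log-Concave Densities}\label{sec:prelim}

Section~\ref{sec:massart} uses the following facts \citep{LV07}.
\begin{enumerate}
\item Linear images of log-concave distributions are log-concave.
\item A real log-concave variable $Z$ with standard deviation $\varsigma$ has density at
most $1/\varsigma$, and $\P[|Z-\E Z|>x\varsigma]\le e^{1-x}$ for all $x\ge0$.
\item Given evaluation access to a convex $L$-Lipschitz function $F$ on $\B(0,2)$, one can
sample the density proportional to $e^{-F}$ to total variation error $\nu$ in time
$\poly(d,\log(2+L),1/\nu)$.
\end{enumerate}

\subsection{Setting 1: Contextual Search with a Fallible Adversary}

\paragraph{Protocol.}
The adversary fixes $\ths\in\B(0,1)$. It observes the whole history, including the
learner's past coin tosses. Round $t\in[T]$ proceeds as follows.
\begin{enumerate}
\item The adversary reveals $u_t\in\B(0,1)$. The true value is $v_t=\ip{u_t}{\ths}$.
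\item The learner announces $y_t\in\R$.
\item The adversary sees $y_t$ and chooses a distribution on $\{-1,+1\}$. The answer
$\sigma_t$ is drawn from it and shown to the learner.
\end{enumerate}
The \emph{correct} answer is $+1$ if $v_t\ge y_t$ and $-1$ otherwise. We call an answer a
\emph{lie} if it is incorrect and $|y_t-v_t|>\eps/100$, so smaller errors are not charged to
the adversary. Let $C$ be the expected number of lies, and let
\[
\Reg=\sum_{t\in[T]}\one\{|y_t-v_t|\ge\eps\}.
\]

\begin{definition}[Fallible Adversary]
Let $\pi_t$ be the probability, under the distribution chosen in step 3, that $\sigma_t$ is
not a lie. The adversary is \emph{$\alpha$-fallible} if $\pi_t\ge\alpha$ always holds. For an
arbitrary adversary, $C_\alpha$ denotes the expected number of lies in rounds with
$\pi_t<\alpha$.
\end{definition}

In the formulation of \citet{PPS22}, answers refer to a corrupted value $v_t+z_t$. Then $C$
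is at most the expected number of rounds with $z_t\ne0$, and measuring the loss against
$v_t+z_t$ changes the expected regret by at most that number. Such an adversary is
$\alpha$-fallible whenever, conditionally on the past, the context and the query,
\begin{equation}\label{eq:quantile}
\P[z_t\ge-\eps/100]\ge\alpha\qquad\text{and}\qquad\P[z_t\le\eps/100]\ge\alpha.
\end{equation}
This covers corruptions that vanish with probability $\alpha$. With $\alpha=1/2$, it also
covers corruptions with adversarial times and magnitudes and random signs.

Allowing $y_t\in\R$ is only a convenience. If a query falls outside the known range of
$v_t$, the learner can post the nearest endpoint and supply the correct answer itself.

\subsection{Setting 2: Cutting Planes with a Fallible Oracle}\label{sec:model-cut}

\paragraph{Protocol.}
A target $\ths\in\B(0,1)$ is hidden. The learner queries points $x_t\in\R^d$ and
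\emph{succeeds} as soon as $\|x_t-\ths\|<\eps$. Otherwise, it receives a unit vector $g_t$.
The answer is \emph{valid} if $\ip{g_t}{\ths-x_t}\ge\eps$, that is, if it separates $x_t$
from $\B(\ths,\eps)$. An oracle has \emph{error $p$} if, conditionally on $\ths$, the history
and the query, its answer is valid with probability at least $1-p$.

\section{An Efficient \texorpdfstring{$O(C+d\log(1/\eps))$}{O(C + d log(1/eps))} Algorithm}
\label{sec:main}

Our main result holds for every adversary. Its last term vanishes when the adversary is
$\alpha$-fallible.

\begin{theorem}[Regret of the Gaussian Window Algorithm]\label{thm:main}
For every $\alpha\in(0,1]$, Algorithm~\ref{alg:gauss} uses $O(d^2)$ operations per round
and, for every horizon and every adversary, satisfies
\[
\E[\Reg]=O\left(\frac{C+d\log(1/\eps)}{\alpha}+d\,C_\alpha\right).
\]
\end{theorem}

\subsection{First Attempt: Querying the Mean}

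Suppose we keep a Gaussian with mean $m$ and covariance $A$, query $\ip{u}{m}$, move the
mean in the direction of the answer, and reduce the variance along $u$. If the true value is
$r$ standard deviations from the query, the move raises the log-density at $\ths$ by order
$|r|$, while the reduction lowers it by order $r^2$. For large $|r|$, even a correct answer
is harmful. The ellipsoid method avoids this by taking very small steps, at the cost of a
factor $d$. An answer at the mean does not tell us whether $|r|$ is large, so we query
elsewhere.

\subsection{The Gaussian Window Algorithm}

\begin{algorithm}[htbp]
\caption{Gaussian Window Algorithm}\label{alg:gauss}
\DontPrintSemicolon\SetAlgoNoLine
Set $m=0$, $A=I$, $\tau=\eps/3$, $b=\alpha/20$ and $\gamma=1/(16d)$.\;
\For{each round, with context $u$}{
Let $w=\max\{\tau,\sqrt{u^\top Au}\}$ and $g=Au/w$.\;
Draw $s\in\{-1,+1\}$ uniformly, query $y=\ip{u}{m}+sw$, and receive $\sigma$.\;
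\uIf{$\sigma=s$}{
\emph{Expand:} $m\gets m+sg$ and $A\gets(1+\gamma)\left(A+\frac18gg^\top\right)$.\;}
\ElseIf{$w>\tau$}{
\emph{Contract:} $A\gets A-\frac{b}{1+b}\,gg^\top$.\;}
}
\end{algorithm}

Each round takes one matrix-vector product and at most one rank-one update and rescaling,
which gives the running time. An \emph{update} is an expansion or a contraction. An
expansion is \emph{honest} if the answer that caused it is not a lie. For the state at the
start of a round, define
\[
q=(\ths-m)^\top A^{-1}(\ths-m)\qquad\text{and}\qquad r=\frac{\ip{u}{\ths-m}}{w}.
\]
By Cauchy--Schwarz, $r^2\le q$. We call the round \emph{far} if $|r|>11/10$. This is
determined before $s$ is drawn. Primes denote quantities after the round.

\begin{lemma}[Effect of an Update]\label{lem:update}
The matrix $A$ remains positive definite, and the following hold.
\begin{enumerate}
\item A contraction gives $A'^{-1}=A^{-1}+b\,uu^\top/w^2$, $q'=q+br^2$ and
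$\ln\det A'=\ln\det A-\ln(1+b)$.
\item Every expansion gives $A'\succeq A$, $q'\le q+8$ and $\ln\det A'\le\ln\det A+3/16$.
\item An honest expansion gives $q'\le q-\frac{r^2}{10}-\frac34-\frac{q}{17d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=A^{-1/2}(\ths-m)$, $e=A^{1/2}u/w$ and $\rho=\|e\|^2\le1$. Then $q=\|x\|^2$,
$r=\ip{e}{x}$ and $g=A^{1/2}e$.

In a contraction, $\rho=1$ and $A'=A^{1/2}(I+b\,ee^\top)^{-1}A^{1/2}$. This gives the first
claim.

In an expansion, $A'=(1+\gamma)A^{1/2}(I+ee^\top/8)A^{1/2}$. The log-determinant grows by
at most $d\gamma+1/8=3/16$. Since $(I+ee^\top/8)^{-1}=I-ee^\top/(8+\rho)$, we have
\begin{equation}\label{eq:expand}
(1+\gamma)q'=\|x-se\|^2-\frac{(r-s\rho)^2}{8+\rho}
=q-\frac{r^2+16sr-8\rho}{8+\rho}.
\end{equation}
The inequality $r^2+16sr\ge-64$ shows that the right side is at most $q+8$.

If the expansion is honest, then $s(\ip{u}{\ths}-y)\ge-\eps/100$. As $w\ge\eps/3$, this
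means $sr\ge0.97$. The last fraction in \eqref{eq:expand} is then at least $(r^2+7.5)/9$.
Using $1+\gamma\le17/16$ and $\gamma/(1+\gamma)\ge1/(17d)$, we obtain
\[
q'-q\le-\frac{16}{153}\,(r^2+7.5)-\frac{q}{17d}
\le-\frac{r^2}{10}-\frac34-\frac{q}{17d}.\qedhere
\]
\end{proof}

We next bound the number $N$ of updates. This is the only step that uses fallibility.

\begin{lemma}[Number of Updates]\label{lem:count}
We have
\[
\E N\le\frac{160}{\alpha}\left(\frac12+d\ln\frac{8}{\tau^2}+5C\right)+136\,d\,C_\alpha.
\]
The bound also holds if the algorithm is run on a subsequence of the rounds, provided that
each round is selected before its sign $s$ is drawn.
\end{lemma}

\begin{proof}
Put $Q=17d$. Let $h(q)=q$ for $q\le Q$, and $h(q)=Q+Q\ln(q/Q)$ for $q>Q$. Our potential is
\[
\Phi=\tfrac12h(q)+\ln\det A.
\]
The function $h$ is increasing and concave, with derivative $\lambda=\min\{1,Q/q\}$ at $q$.
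Hence $h(q')-h(q)\le\lambda(q'-q)$. We apply Lemma~\ref{lem:update} in three cases.

\emph{Case 1: a contraction.} Since $b\le1/20$, we have $\ln(1+b)\ge0.95b$. Therefore
\[
\Phi'-\Phi+\frac b4\le\frac b2\lambda r^2-0.7b\le\frac b2\lambda r^2\,\one\{\text{far}\}.
\]

\emph{Case 2: an honest expansion.} Here
\[
\Phi'-\Phi\le-\frac{\lambda r^2}{20}
-\left(\frac{3\lambda}{8}+\frac{\lambda q}{34d}\right)+\frac3{16}.
\]
Either $\lambda=1$ or $\lambda q=Q$, so the bracket is at least $3/8$. It follows that
$\Phi'-\Phi+b/4\le-\lambda r^2/20$.

\emph{Case 3: an expansion caused by a lie.} Here $\Phi'-\Phi+b/4\le4+3/16+b/4\le5$.

Let $U$, $H$ and $L$ be the indicators of an update, an honest expansion and a lie. In every
round, including those with no update,
\begin{equation}\label{eq:step}
\Phi'-\Phi+\frac b4U\le5L+\lambda r^2\,\one\{\text{far}\}\left(\frac b2-\frac{H}{20}\right).
\end{equation}
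Condition on the history and on a context that makes the round far. With probability $1/2$,
the sign $s$ agrees with the sign of $r$. In that case,
$s(\ip{u}{\ths}-y)>w/10>\eps/100$, so the answer $-s$ is a lie and the answer $s$ causes an
honest expansion. Let $\pi$ be the value of $\pi_t$ for this query. Then $\E H\ge\pi/2$, and
the last term of \eqref{eq:step} has conditional expectation at most
\[
\lambda r^2\cdot\frac{\alpha-\pi}{40}.
\]
If $\pi\ge\alpha$, this is nonpositive, however large $r$ is. If $\pi<\alpha$, we use
$\lambda r^2\le\lambda q\le Q$ and $\alpha-\pi\le\alpha(1-\pi)$ to bound it by
$Qb(1-\pi)/2$. This is at most $Qb$ times the conditional probability of a lie counted by
$C_\alpha$.

The initial potential is at most $1/2$, and $h\ge0$. Summing \eqref{eq:step} gives
\begin{equation}\label{eq:sum}
\frac b4\,\E N\le\frac12+\E\ln\det A_{\mathrm{end}}^{-1}+5C+QbC_\alpha.
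\end{equation}
A contraction adds at most $b/\tau^2$ to the trace of $A^{-1}$, and an expansion cannot
increase this trace. By the inequality of arithmetic and geometric means,
\[
\ln\det A_{\mathrm{end}}^{-1}\le d\ln\left(1+\frac{Nb}{d\tau^2}\right)
\le d\ln\frac8{\tau^2}+d\ln\left(1+\frac{Nb}{8d}\right)
\le d\ln\frac8{\tau^2}+\frac{Nb}{8}.
\]
Substituting into \eqref{eq:sum} and rearranging proves the bound. Skipped rounds leave
$\Phi$ unchanged, so the same argument applies to a subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a round that is not far and has no update. Then $w=\tau$, so both $y$ and
$\ip{u}{m}$ are within $2.1\tau<\eps$ of the true value. Thus $\Reg$ is at most $N$ plus the
number of far rounds. In a far round, with probability $1/2$ the sign $s$ agrees with that
of $r$, and then there is either an expansion or a lie. The expected number of far rounds is
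therefore at most $2\E N+2C$. We conclude that
\begin{equation}\label{eq:loss}
\E[\Reg]\le3\E N+2C,
\end{equation}
and Lemma~\ref{lem:count} completes the proof.
\end{proof}

\paragraph{Optimality.}
For $\alpha\le1/2$, the adversary may answer with fair coins for $\Theta(C)$ rounds. These
answers carry no information, which forces regret $\Omega(C)$. Even without corruptions, the
regret is $\Omega(d\log(1/\eps))$ when $\eps\le1/(32d)$; see the Appendix. In this range,
Theorem~\ref{thm:main} is tight for every constant $\alpha\le1/2$.

\subsection{Implication: Unknown Failure Probability}

The loss is hidden from the learner, but the number of updates is not. This lets us remove
the need to know $\alpha$.

\begin{corollary}
There is an algorithm that does not know $\alpha$, uses $O(d^2)$ operations per round, and
satisfies the bound of Theorem~\ref{thm:main}, multiplied by $\log^2(2/\alpha)$, for all
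$\alpha\in(0,1]$ simultaneously.
\end{corollary}

\begin{proof}
Keep a copy of Algorithm~\ref{alg:gauss} with parameter $2^{-j}$ for each
$1\le j\le1+\lceil\log_2d\rceil$. Let $N_j$ be its current number of updates. Give each round
to a copy that minimizes $j^2(N_j+1)$. Considering the last update of copy $i$ shows that,
at the end, $i^2N_i\le j^2(N_j+1)$ for all $i,j$. Hence $\sum_iN_i\le2j^2(N_j+1)$, and
\eqref{eq:loss} holds with $N=\sum_iN_i$.

If $\alpha\ge1/d$, apply Lemma~\ref{lem:count} to the smallest $j\ge1$ with
$2^{-j}\le\alpha$. Otherwise, apply it to $j=1$ and use $dC_{1/2}\le dC\le C/\alpha$.
\end{proof}

\subsection{Application to Pricing and Regression}

In contextual pricing, $v_t\in[0,1]$, the query $y_t$ is a price, and the loss is
$v_t-y_t\one\{y_t\le v_t\}$. We define lies using $\eps=3/T^2$.

\begin{corollary}[Pricing]\label{cor:pricing}
Against an $\alpha$-fallible adversary, expected pricing regret
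$O((C+d\log T)/\alpha)$ is achievable with $O(d^2)$ operations per round and without
knowledge of $C$.
\end{corollary}

\begin{proof}
Assume $T\ge3$, and use $\tau=T^{-2}$. If $w>\tau$, follow Algorithm~\ref{alg:gauss}. Each
such round is an update and costs at most $1$, so Lemma~\ref{lem:count} bounds their total
cost. If $w=\tau$, post $\ip{u}{m}-1/T$, clipped to $[0,1]$, and ignore the answer.

By Lemma~\ref{lem:update}, $q$ increases by at most $8$ in a round that is not far. In a far
round with an update, its expected increase is at most
$8+r^2\left(b-\frac{\alpha}{2}\cdot\frac1{10}\right)=8$. Thus $\E q\le9T$ at all times, and
$\P[q>T^2]\le9/T$. If $w=\tau$ and $q\le T^2$, then
$|v_t-\ip{u}{m}|\le\tau\sqrt q\le1/T$, and the round costs at most $2/T$. The rounds with
$w=\tau$ therefore cost at most $11$ in expectation.
\end{proof}

The theorem also gives a constant-factor guarantee for robust regression with no assumption
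on the distribution of the covariates in the unit ball.

\begin{corollary}[Regression]
Let $(u,\ip{u}{\ths}+z)$ be a random labeled example with $u\in\B(0,1)$, such that
\eqref{eq:quantile} holds conditionally on $u$. Put $\mathsf{opt}=\P[|z|>\eps/100]$. From $n$
independent examples, in time $O(nd^2)$, one can compute $\hat\theta$ with
\[
\E\,\P_u\big[|\ip{u}{\hat\theta-\ths}|\ge\eps\big]
=O\left(\frac{\mathsf{opt}}{\alpha}+\frac{d\log(1/\eps)}{\alpha n}\right).
\]
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:gauss}, answering each query from the label, and output the mean $m$
at the start of a uniformly random round. This adversary is $\alpha$-fallible, with
$C\le n\cdot\mathsf{opt}$. The proof of \eqref{eq:loss} also bounds the expected number of
rounds with $|\ip{u}{m-\ths}|\ge\eps$. Since $m$ is independent of the current context,
dividing by $n$ gives the claim.
\end{proof}

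\section{An Efficient Algorithm for Noise Below One Half}\label{sec:massart}

Suppose now that each answer is correct with conditional probability at least
$(1+\delta)/2$. The number of lies may be linear in $T$, but the regret need not grow with
it.

\begin{theorem}[Regret of the Leaky Density Algorithm]\label{thm:massart}
Let $\delta\in(0,1]$ and $\beta\in(0,1/2]$. Algorithm~\ref{alg:leaky} takes time
$\poly(d,t,1/\delta,\log(1/(\eps\beta)))$ in round $t$. Under the assumption above, there is
an event $\mathcal G$ of probability at least $1-\beta$ such that, even for $T=\infty$,
\[
\E[\Reg\cdot\one_{\mathcal G}]=O\left(\frac{d\log(d/(\eps\beta))}{\delta^2}\right).
\]
\end{theorem}

\begin{algorithm}[htbp]
\caption{Leaky Density Algorithm}\label{alg:leaky}
\DontPrintSemicolon\SetAlgoNoLine
Set $F=0$ on $\B(0,2)$, $\tau=(\eps\beta/(1400d))^2$, and $\eta=c\delta$ for a small
absolute constant $c$.\;
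\For{each round, with context $u$}{
Let $a$ and $\varsigma$ be the mean and standard deviation of $\ip{u}{\theta}$ under the
density $\mu\propto e^{-F}$.\;
Estimate them by $y$ and $w$, with $|y-a|\le\eta\varsigma$ and
$\varsigma\le w\le2\varsigma$.\;
Query $y$ and receive $\sigma$.\;
\If{$w\ge\tau$}{
Update $F\gets F+\ell$, where $\ell=-\eta\sigma Z+\delta\eta|Z|$ and
$Z(\theta)=(\ip{u}{\theta}-y)/w$.\;}
}
\end{algorithm}

\paragraph{Polynomial time implementation.}
In round $t$, the function $F$ is convex and $(2t/\tau)$-Lipschitz. By the facts in
Section~\ref{sec:prelim}, polynomially many approximate samples give the required estimates
with probability at least $2/3$. Taking medians of repetitions reduces the failure
probability to $\beta/(4t^2)$. Thus all estimates are accurate with probability at least
$1-\beta/2$. In the analysis, we stop the process at the first inaccurate estimate, before
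it is used.

Put $D=d\ln(64/\tau)$, and let $N$ be the number of updates so far.

\begin{lemma}\label{lem:floor}
At all times, $F(\theta)\ge N\delta\eta/32-D$ for every $\theta\in\B(0,3/2)$.
\end{lemma}

\begin{proof}
In an update, $Z$ is log-concave under $\mu$. Its mean has absolute value at most $\eta$,
and its standard deviation lies in $[1/2,1]$. Its density is at most $2$, so
$\E_\mu|Z|\ge1/8$ and $\E_\mu\ell\ge\delta\eta/8-\eta^2$. Since $|\ell|\le2\eta|Z|$, the tail
bound gives $\E_\mu[\ell^2e^{|\ell|}]\le K\eta^2$ for $\eta\le1/4$, where $K$ is an absolute
constant. Taking $c=1/(16(K+1))$, we obtain
\[
\E_\mu e^{-\ell}\le1-\E_\mu\ell+\E_\mu[\ell^2e^{|\ell|}]\le1-\delta\eta/16.
\]
Consequently, $\int e^{-F}\le\operatorname{vol}(\B(0,2))\,e^{-N\delta\eta/16}$.

Now average $F$ over $\B(\theta,\tau/32)\subseteq\B(0,2)$. The linear terms average to their
values at $\theta$. Each absolute-value term exceeds its value at $\theta$ by at most
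$\delta\eta/32$. By Jensen's inequality,
\[
\int e^{-F}\ge\operatorname{vol}(\B(0,\tau/32))\,e^{-F(\theta)-N\delta\eta/32}.
\]
Comparing the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:width}
Let $X=F(\ths)+D$. In every round, $|\ip{u}{\ths}-a|\le16(2X+d)\,\varsigma$.
\end{lemma}

\begin{proof}
For $\theta\in\B(0,2)$, the midpoint of $\theta$ and $\ths$ lies in $\B(0,3/2)$.
Lemma~\ref{lem:floor} and convexity give $F(\theta)+F(\ths)\ge-2D$, and hence
$F(\ths)-F(\theta)\le2X$.

Put $\lambda=1/(4(2X+d))$. The map $\theta\mapsto(1-\lambda)\theta+\lambda\ths$ increases $F$
by at most $2\lambda X$. It therefore multiplies the $\mu$-measure of any set by at least
$(1-\lambda)^de^{-2\lambda X}\ge3/4$. By Chebyshev's inequality, the slab
$S=\{\theta\in\B(0,2):|\ip{u}{\theta}-a|\le2\varsigma\}$ has measure at least $3/4$. Its
image has measure at least $9/16$ and so meets $S$. This forces
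$\lambda|\ip{u}{\ths}-a|\le4\varsigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:massart}]
Given the history and the query, $\E[\sigma Z(\ths)]\ge\delta|Z(\ths)|$, so
$\E\,\ell(\ths)\le0$. Thus $X$ is a supermartingale that starts at $D$. By
Lemma~\ref{lem:floor}, it satisfies $X\ge N\delta\eta/32\ge0$. It follows that
$\E N\le32D/(\delta\eta)=O(D/\delta^2)$. The maximal inequality for nonnegative
supermartingales gives $\P[\sup X>2D/\beta]\le\beta/2$.

Let $\mathcal G$ be the event that all estimates are accurate and $\sup X\le2D/\beta$. On
$\mathcal G$, a round without an update has $\varsigma<\tau$. By Lemma~\ref{lem:width} and
the inequality $\ln(64/\tau)\le16/\sqrt\tau$, such a round satisfies
\[
|y-\ip{u}{\ths}|\le17(2X+d)\tau\le85D\tau/\beta\le1360\,d\sqrt\tau/\beta<\eps.
\]
Hence $\Reg\le N$ on $\mathcal G$.
\end{proof}

For pricing, take $\eps=\beta=1/T$ and post $y-1/T$ in rounds without an update. The same
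proof gives expected pricing regret $O(d\log(dT)/\delta^2)$.

\section{A Lower Bound for Cutting Planes}\label{sec:cut}

We now turn to the setting of Section~\ref{sec:model-cut}. The lower bounds below apply to
randomized learners that succeed with probability at least $2/3$.

\begin{theorem}[Query Complexity with a Fallible Oracle]\label{thm:cut}
Consider separation oracles with error $p$.
\begin{enumerate}
\item If $p<1/(d+1)$, then $O_{d,p}(\log(1/\eps))$ queries suffice in expectation.
\item If $p\ge1/(\lceil d/2\rceil+1)$, then $\Omega_d(\eps^{-1/(d+1)})$ queries are
necessary.
\item For every $p\in(0,1)$, every sufficiently large $d$ and every $\eps\le1/d$, at least
$\eps^{-\Omega(p^3d)}$ queries are necessary.
\end{enumerate}
\end{theorem}

The first part is a standard reweighting argument, given in the Appendix. The other two rest
on the next lemma. Its polynomials are of the kind used to separate the nodes of Gaussian
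quadrature \citep[Chapter~III]{Sze75}. For integers $k,M\ge1$, let
$\Gamma(t)=(t,t^2,\dots,t^{2k-1})$ and $G=\{1/M,2/M,\dots,1\}$.

\begin{lemma}[Disjoint Cuts]\label{lem:cuts}
For every $x\in\R^{2k-1}$, there are a set $E\subseteq G$ with $|E|\le k$ and unit vectors
$g_0,\dots,g_k$ with the following property. Each $t\in G\setminus E$ satisfies
$\ip{g_j}{\Gamma(t)-x}\ge(5M)^{-2k}$ for all but at most one $j$.
\end{lemma}

\begin{proof}
Define a linear functional on polynomials of degree at most $2k-1$ by $\Lambda(1)=1$ and
$\Lambda(t^i)=x_i$. Counting dimensions gives a monic real polynomial $P$ of degree at most
$k$ such that $\Lambda(PR)=0$ whenever $\deg R\le k-1$. Let $E$ consist of the points of $G$
at distance less than $1/(2M)$ from a complex root of $P$. Each root accounts for at most
one point, so $|E|\le k$.

Let $\xi_1\le\dots\le\xi_n$ be the real roots of $P$, with multiplicity. If $n<k$, set every
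$P_j$ equal to $P\prod_i(t-\xi_i)$, which is nonnegative on $\R$. If $n=k$, set
\[
P_0=\frac{P^2}{t-\xi_1},\qquad
P_j=\frac{P^2}{(t-\xi_j)(t-\xi_{j+1})}\quad(0<j<k),\qquad
P_k=\frac{P^2}{\xi_k-t}.
\]
These polynomials are negative only on the disjoint intervals $(-\infty,\xi_1)$,
$(\xi_j,\xi_{j+1})$ and $(\xi_k,\infty)$, respectively. In both cases, $\Lambda(P_j)=0$, and
at most one $P_j$ is negative at any point.

Rescale each $P_j$ by a positive constant so that it equals
$\pm\prod_\zeta(t-\zeta)/(1+|\zeta|)$, where the product runs over its complex roots. Its
coefficients then have $\ell_1$ norm at most $1$. Every $\zeta$ is a root of $P$, so for
$t\in G\setminus E$,
\[
\frac{|t-\zeta|}{1+|\zeta|}\ge\frac{|t-\zeta|}{2+|t-\zeta|}\ge\frac1{5M}.
\]
Hence $|P_j(t)|\ge(5M)^{-2k}$. Let $\tilde g_j$ be the vector of nonconstant coefficients of
$P_j$. It is nonzero, has norm at most $1$, and satisfies
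$\ip{\tilde g_j}{\Gamma(t)-x}=P_j(t)-\Lambda(P_j)=P_j(t)$. We take
$g_j=\tilde g_j/\|\tilde g_j\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}, parts 2 and 3]
We will choose integers $k,n$ with $n(2k-1)\le d$ and a number $\kappa\in[0,1)$ with
$\kappa+1/(k+1)\le p$. Let $M=\lfloor(\eps\sqrt d)^{-1/(2k)}/5\rfloor$. Draw
$t_1,\dots,t_n$ independently and uniformly from $G$, and set
\[
\ths=d^{-1/2}\big(\Gamma(t_1),\dots,\Gamma(t_n),0,\dots,0\big)\in\B(0,1).
\]
Given a query $x$, apply Lemma~\ref{lem:cuts} to each of the $n$ blocks of $\sqrt d\,x$,
obtaining sets $E_1,\dots,E_n$. Call $x$ \emph{hot} if $t_i\in E_i$ for more than $\kappa n$
blocks. The oracle answers an unsuccessful hot query validly. For any other query, it
chooses a block and an index $j\in\{0,\dots,k\}$ uniformly, and returns the vector $g_j$ of
that block, padded with zeros.

Since $(5M)^{-2k}/\sqrt d\ge\eps$, this random answer is invalid with probability at most
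$\kappa+1/(k+1)\le p$. At least one of the possible answers is valid, so a query that is not
hot cannot succeed.

Until the first hot query, the interaction coincides with one in which the random rule is
always used. The transcript of that interaction is independent of $\ths$. The probability of
success within $T$ queries is therefore at most
\[
T\cdot\P\big[\mathrm{Binomial}(n,k/M)>\kappa n\big].
\]
For part 2, take $k=\lceil d/2\rceil$, $n=1$ and $\kappa=0$. The bound is $Tk/M$, and
$2k\le d+1$.

For part 3, take $k=\lceil2/p\rceil$, $n=\lfloor d/(2k)\rfloor$ and $\kappa=p/2$. The bound
is at most $T\,2^n(k/M)^{pn/2}$. As $\eps\sqrt d\le\sqrt\eps$, for large $d$ we have
$k/M\le\eps^{1/(8k)}$ and $2\le\eps^{-p/(32k)}$. The success probability is then at most
$T\eps^{pn/(32k)}=T\eps^{\Omega(p^3d)}$.
\end{proof}

\section{Discussion}

We have shown that the optimal regret for corruption-robust contextual search is achievable
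at the computational cost of the ellipsoid method, as long as the adversary fails with
constant probability. The proof uses the order of play in an essential way: the learner sees
the direction first and then randomizes its threshold. Theorem~\ref{thm:cut} shows that no
comparable result holds when the direction is chosen last.

Several questions remain. Our cost per lie is $O(\min\{1/\alpha,d\})$, and we do not know
the best dependence on $\alpha$ that is achievable in polynomial time. The hardness of
approximate agnostic learning of halfspaces \citep{Dan16} suggests that the cost cannot stay
constant as $\alpha\to0$, but we prove no such statement. Algorithm~\ref{alg:leaky} needs a
lower bound on $\delta$ and relies on sampling, and it would be useful to match its
guarantee with $O(d^2)$ operations per round. Finally, Theorem~\ref{thm:cut} locates the
critical error probability for separation oracles only to within a factor of two.

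\section*{Appendix}

We give the two standard arguments deferred from the main text.

\begin{proof}[Lower bound for contextual search]
Let $\eps\le1/(32d)$ and $n=\lfloor1/(2\eps\sqrt d)\rfloor\ge16$. Choose the coordinates of
$\ths$ independently and uniformly from $n$ points of $[0,1/\sqrt d]$ spaced $2\eps$ apart.
Present each standard basis vector as the context for
$\lceil(\log_2n)/(4\delta^2)\rceil$ rounds, and flip each answer independently with
probability $(1-\delta)/2$. An answer carries at most $\delta^2$ bits about the current
coordinate, and none about the later ones. Before each query, the learner therefore has at
most $(\log_2n)/4$ bits about the current coordinate. By Fano's inequality, the query incurs
a loss with probability at least $1/2$. The expected regret is
$\Omega(d\log n/\delta^2)=\Omega(d\log(1/\eps)/\delta^2)$. Taking $\delta=1$ gives the bound
without corruptions.
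\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}, part 1]
Every finite measure on $\R^d$ with bounded support has a \emph{centerpoint}: a point such
that each closed halfspace containing it has at least a $1/(d+1)$ fraction of the mass
\citep{Rad46}. Start with the uniform measure on $\B(0,2)$. In each round, query a
centerpoint $x_t$ and multiply the density on $\{\theta:\ip{g_t}{\theta-x_t}\le0\}$ by
$1-\nu$. A valid answer does not change the mass of $\B(\ths,\eps)$. After $T$ unsuccessful
queries with $L$ invalid answers,
\[
(1-\nu)^L(\eps/2)^d\le\left(1-\frac{\nu}{d+1}\right)^T.
\]
Stop at success or at a fixed horizon, whichever comes first. Then $\E L\le p\,\E T$, so
\[
\left(\frac{\nu}{d+1}-p\ln\frac1{1-\nu}\right)\E T\le d\ln\frac2\eps.
\]
Since $p<1/(d+1)$, the bracket is positive for small $\nu$. Letting the horizon grow
completes the proof.
\end{proof}

\end{document}
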